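# Separating a Nonparametric Regression from a Spatial Trend: Identification and Minimax Exponents for Gaussian Functional Regressors with Missing at Random Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study asks when a nonparametric regression on curves can be separated from an unknown spatial trend, if one realization is observed on a refining lattice in a bounded region and responses are missing at random. The regressor is a locally nondeterministic Gaussian field of spatial smoothness $H$, with values in an infinite-dimensional Hilbert space. The regression and the trend have Hölder smoothness $\kappa$ and $\alpha$, and all risks are conditional on the design. Suppose that the response probability is continuous and positive, and leave aside the case $\kappa=H=1$. We prove that the difference of the regression at two curves occurring in the region can be estimated uniformly consistently if and only if $1/\kappa\le H\le\min(\kappa,\alpha)$. A regressor can therefore be too rough as well as too smooth. For strict inequalities, a rapidly decreasing spectrum and Gaussian errors, we determine the minimax exponent in every spatial dimension. A linear estimator attains it, is asymptotically normal, and gives confidence intervals that account for bias. A zone of nonresponse that separates the two locations destroys identification at every smoothness.

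## 1. Introduction

Monitoring networks in meteorology, hydrology and air quality record a curve at each station, together with a scalar outcome that is sometimes lost. The statistical treatment of curves is presented in the monographs [2, 3]. Kernel regression on spatially dependent curves was studied in [4], and responses missing at random (MAR) were brought into functional regression in [5, 6]. The authors in [1] joined these two lines. They established the asymptotic normality of a kernel estimator for a stationary mixing field on an expanding lattice.

The application in [1] raises a question that its theory does not cover. Ozone is regressed on temperature curves from one day at 122 stations, after spatial trends have been removed by kernel smoothing. Such detrending was justified for finite-dimensional regressors in [7, 8], when the residual field decorrelates on the scale of the lattice. In a fixed region, however, additional stations carry increasingly similar curves. The regression term is then a continuous function of location, and a consistent spatial smoother removes it together with the trend. It is not clear that any method can separate the two.

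For finite-dimensional regressors this difficulty is called spatial confounding [9]. The authors in [10] obtain nonparametric identification from a nonspatial component of the regressor. Generalized least squares in a bounded region is analysed in [11], and the authors in [12] characterize when a linear slope between Gaussian fields is estimable. The closest nonlinear result that we know is [13, Theorem 6]. There, the shape of the effect of a real covariate is identified when the covariate is rough enough, and is not when it is too smooth.

To our knowledge, the functional case has not been treated. In our setting no two locations carry the same curve, so one can never vary the location while holding the regressor fixed. We show that, for a positive response probability and except when $\kappa=H=1$, separation is possible exactly when

$$1/\kappa\le H\le \min(\kappa,\alpha). \tag{1}$$

The restriction $H\le\alpha$ is the counterpart of the results just described. The two restrictions involving $\kappa$ are of another kind: if either fails, even a linear trend is indistinguishable from a regression. Inside the range (1), for rapidly decreasing spectra and Gaussian errors, we find the minimax exponent. All these statements concern almost every path of a Gaussian regressor, treated as a fixed design.

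Several ideas are borrowed. The obstruction for $H<1/\kappa$ is Whitney's phenomenon of a function that varies along a connected set of critical points [14, 15]. The fact that a rough signal determines the coefficient multiplying it is central to [16, 17]. The comparison of a Gaussian polynomial with its derivatives appears in [18]. The estimator and the intervals follow the optimal recovery approach of [19, 20]. Our main work is to determine the modulus of continuity on which that approach depends.

Section 2 gives the model and the estimator, and Section 3 the hypotheses. The results are stated in Section 4, illustrated in Section 5 and proved in Section 6.

## 2. The Spatial Model and the Estimate

Let $I=[0,1]^N$. The sites are $s_{\mathbf i}=\mathbf i/n$ for $\mathbf i\in\{1,\dots,n\}^N$, and $\widehat{\mathbf n}=n^N$. Let $X$ be a random field with values in an infinite-dimensional separable Hilbert space $\mathcal E$, and put $X_{\mathbf i}=X(s_{\mathbf i})$. The model is

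$$Y_{\mathbf i}=m(X_{\mathbf i})+g(s_{\mathbf i})+\varepsilon_{\mathbf i}. \tag{2}$$

We observe $(X_{\mathbf i},\delta_{\mathbf i},\delta_{\mathbf i}Y_{\mathbf i})$, where $\delta_{\mathbf i}=1$ indicates a response. The regression $m$ acts on the recorded curve. The function $g$ collects the trend and any spatially continuous error, and it may be related to $X$ in any way.

A constant can be moved between $m$ and $g$. We therefore fix locations $s\ne t$ whose curves are given, and estimate

$$\theta(m)=m(X(s))-m(X(t)).$$

For $\gamma>0$ and $f$ defined on a convex set, put $j=\lceil\gamma\rceil-1$. Let $\|f\|_\gamma$ be the largest of the suprema of the Fréchet derivatives of orders $0,\dots,j$ and the $(\gamma-j)$-Hölder constant of $D^jf$. Then $\|f\|_{\gamma'}\le2\|f\|_\gamma$ for $\gamma'\le\gamma$. Set

$$\mathcal P=\{(m,g):\|m\|_\kappa\le1,\ \|g\|_\alpha\le1\}.$$

The maximal risk of an estimator and the minimax risk are

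$$\mathcal R_n(\tilde\theta)=\sup_{\mathcal P}\ \mathbb E\big[(\tilde\theta-\theta(m))^2\mid X,\delta\big]^{1/2},\qquad \mathcal R_n^*=\inf_{\tilde\theta}\mathcal R_n(\tilde\theta).$$

Throughout, $u=m\circ X+g$ and $|\cdot|$ is the Euclidean norm. For weights $w=(w_{\mathbf i})$, the maximal bias is

$$B_n(w)=\sup_{\mathcal P}\Big|\sum_{\mathbf i}w_{\mathbf i}\delta_{\mathbf i}u(s_{\mathbf i})-\theta(m)\Big|.$$

Let $\hat w$ be the minimizer of least norm of the convex function $B_n(w)+|w|$. Our estimator is

$$\hat\theta_n=\sum_{\mathbf i}\hat w_{\mathbf i}\delta_{\mathbf i}Y_{\mathbf i}. \tag{3}$$

It uses $\mathcal P$, but neither the law of $X$ nor the response probability.

## 3. Notations and Hypotheses

Let $J=[-1,2]^N$. For $H>0$, put

$$H_1=\min(H,1),\qquad H^*=\max(H,1/H),\qquad p=\lfloor H\rfloor+1.$$

We write $\Delta^p_y$ for the $p$th forward difference with step $y$.

**(H1)** On $J$, $X(v)=\sum_j\lambda_jZ_j(v)e_j$, where $(e_j)$ is an orthonormal basis of $\mathcal E$, $\lambda_j>0$ and $\sum\lambda_j^2<\infty$. The $Z_j$ are continuous and jointly Gaussian, with

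$$\mathbb EZ_j(v)^2\le C_0,\qquad \mathbb E(\Delta^p_yZ_j(v))^2\le C_0|y|^{2H}.$$

**(H2)** Write $Z^{(k)}=(Z_1,\dots,Z_k)$. There is $c_0>0$ such that, for every $k$:

(i) if $0<r\le1$ and a finite set $T\subset J$ is at distance at least $r$ from $v\in J$, then $\operatorname{Cov}(Z^{(k)}(v)\mid X(v'),v'\in T)\ge c_0r^{2H}\mathrm{Id}$;

(ii) $\operatorname{Cov}(Z^{(k)}(v)-Z^{(k)}(v'))\ge c_0|v-v'|^{2H_1}\mathrm{Id}$ on $J$.

**(H3)** $(m,g)\in\mathcal P$, where $\kappa,\alpha>0$.

**(H4)** $\delta_{\mathbf i}=\mathbf 1\{U_{\mathbf i}\le\pi(X_{\mathbf i})\}$, where $\pi:\mathcal E\to[0,1]$ is continuous. The $U_{\mathbf i}$ are independent, uniform on $(0,1)$, and independent of $X$.

**(H5)** The errors are i.i.d. and independent of $(X,U)$. Their law does not depend on $n$, and has mean zero and variance $\sigma^2\in(0,\infty)$.

**(H6)** $\lambda_j$ decreases faster than every power of $j$.

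The *response region* is the relatively open set $O=\{v\in I:\pi(X(v))>0\}$.

*Comments on the hypotheses.*

(i) No stationarity or mixing is assumed. The $Z_j$ need not be centred, so the regressor may have its own trend within the bounds of (H1).

(ii) Condition (H2)(i) is strong local nondeterminism [21]. Independent copies of a Matérn field of any smoothness $H$ satisfy (H1) and (H2). The increment bounds follow from the spectral density. The conditional bound holds because a bump of height one and width $r$ has squared norm $O(r^{-2H})$ in the reproducing kernel space, which is the Sobolev space of order $H+N/2$.

(iii) Condition (H6) is used only for rates. For the trigonometric basis it makes each curve infinitely differentiable in time. It does not restrict roughness in space.

## 4. Theoretical Results

The first theorem determines when separation is possible.

**Theorem 1.** *Under (H1)–(H5), almost surely, the following hold for all $s\ne t$ in $I$.*

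*(i) If $\kappa>1$, condition (1) holds, and $s,t$ lie in the same connected component of $O$, then $\mathcal R_n(\hat\theta_n)\to0$.*

*(ii) If (1) fails, some $(m,g)\in\mathcal P$ has $u=0$ on $I$ and $\theta(m)\ne0$. When $\kappa<H^*$, the trend $g$ can be taken linear.*

*(iii) If $s,t$ lie in different connected components of $\overline O$, then for any $\kappa,\alpha$ some $(m,g)\in\mathcal P$ has $u=0$ on $O$ and $\theta(m)\ne0$.*

*In cases (ii) and (iii), $\inf_n\mathcal R_n^*>0$.*

Suppose now that both inequalities in (1) are strict, and define

$$\beta=\kappa H_1,\quad a=\min(\alpha,\beta),\quad A=\max(\alpha,\beta),\quad \mu=\frac{a-H}{a}\cdot\frac{\beta-1}{\beta-H_1}.$$

Then $\beta>1$, $a>H$ and $0<\mu<1$. Put

$$\tau=\min\Big\{\frac\mu2,\ \frac{a\mu}{N},\ \frac{A\mu}{N\mu+2(A-1)},\ \frac{\beta}{2\beta+N}\Big\}. \tag{4}$$

**Theorem 2.** *Assume (H1)–(H6) and $1/\kappa<H<\min(\kappa,\alpha)$. Almost surely, for all $s\ne t$ in the same component of $O$,*

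$$\mathcal R_n(\hat\theta_n)\le\widehat{\mathbf n}^{-\tau+o(1)}.$$

*If the errors are Gaussian, then also $\mathcal R_n^*=\widehat{\mathbf n}^{-\tau+o(1)}$.*

For inference, consider the pairs $\mathbf i$ and $\mathbf j=\mathbf i+(1,0,\dots,0)$ with $i_1$ odd and $\delta_{\mathbf i}=\delta_{\mathbf j}=1$. Let $\hat\sigma^2$ be the average of $(Y_{\mathbf i}-Y_{\mathbf j})^2/2$ over these pairs.

**Theorem 3.** *Under the conditions of Theorem 1(i), almost surely, conditionally on $(X,\delta)$ and uniformly over $\mathcal P$,*

$$\frac{\hat\theta_n-\mathbb E[\hat\theta_n\mid X,\delta]}{\hat\sigma|\hat w|}\xrightarrow{D}\mathcal N(0,1).$$

*If $z_\zeta$ is the normal quantile of order $1-\zeta/2$, the interval*

$$\hat\theta_n\pm\big(B_n(\hat w)+z_\zeta\hat\sigma|\hat w|\big)$$

*has asymptotic conditional coverage at least $1-\zeta$, uniformly over $\mathcal P$. Under the conditions of Theorem 2, its length is $O_P(\widehat{\mathbf n}^{-\tau+o(1)})$.*

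The proofs rest on the modulus

$$\omega_n=\sup\{\theta(m):(m,g)\in\mathcal P,\ |u|_n\le1\},\qquad |u|_n^2=\sum_{\mathbf i}\delta_{\mathbf i}u(s_{\mathbf i})^2,$$

and on the following lemmas. Each holds almost surely under (H1)–(H5).

**Lemma 4.** *(a) The supremum $\omega_n$ is attained, and $B_n(\hat w)+|\hat w|=\omega_n$.*

*(b) $\mathcal R_n(\hat\theta_n)\le\max(1,\sigma)\,\omega_n$. For Gaussian errors, $\mathcal R_n^*\ge c(\sigma)\,\omega_n$ with $c(\sigma)>0$.*

*(c) $\sup_O|u|\to0$, uniformly over the pairs in $\mathcal P$ with $|u|_n\le1$.*

**Lemma 5.** *For each $\gamma<H^*$ and all large $d$, there is $\Pi:\mathbb R^d\to\mathbb R^N$ with $\|\Pi\|_\gamma<\infty$ and $\Pi(Z^{(d)}(v))=v$ for all $v\in I$.*

**Lemma 6.** *Let $\kappa>1$ and let (1) hold. If $(m,g)\in\mathcal P$ and $u=0$ on a dyadic cube $D$, then $m\circ X$ is constant on $D$.*

**Lemma 7.** *Under the conditions of Theorem 2, $\omega_n\le\widehat{\mathbf n}^{-\tau+o(1)}$.*

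**Lemma 8.** *Under the conditions of Theorem 2, $\omega_n\ge\widehat{\mathbf n}^{-\tau+o(1)}$.*

## 5. Examples and Interpretation

The four terms of (4) have different origins. The first comes from a regression that imitates a trend across the whole region, up to the noise level. The second comes from an imitation that is exact on the lattice, and the third from an imitation near $s$. The fourth is the exponent when $g$ is known, as shown by (10) and the first pair in the proof of Lemma 8.

If $N\le2$ and $\alpha\ge\beta$, the first term is the smallest, so

$$\tau=\frac12\Big(1-\frac{\max(H,1/H)}{\kappa}\Big).$$

For example, take $N=2$, $\kappa=4$, $\alpha\ge4$, $\pi>0$, Gaussian errors, and Matérn scores with (H6).

| $H$ | $<1/4$ | $1/2$ | $1$ | $3/2$ | $5/2$ | $>4$ |
|---|---|---|---|---|---|---|
| Exponent, unknown trend | not identified | $1/4$ | $3/8$ | $5/16$ | $3/16$ | not identified |
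| Exponent, known trend | | $1/3$ | $2/5$ | $2/5$ | $2/5$ | |

At $H=1/4$ and $H=4$ there is consistency but no polynomial rate. Indeed, $2\mathcal P$ contains the classes with slightly larger $\kappa$, whose exponents are arbitrarily close to zero.

Two consequences bear on studies like the one in [1]. First, the Hölder condition used there corresponds to $\kappa\le1$, which in our model is insufficient for every $H\ne1$. Second, a positive response probability near the curves of interest is no longer enough. The contrast is assembled from local comparisons between $s$ and $t$, and a separating zone of nonresponse interrupts them.

## 6. Proofs of the Main Results

Below, $C$ depends only on $N,H,\kappa,\alpha$. The constant $K$ may also depend on the realization and on other fixed quantities, but not on $n$. Dyadic cubes are closed subcubes of $I$.

Points in one component of $O$ are joined by a finite chain of dyadic cubes in $O$, with consecutive cubes meeting. On each such cube $D$, we have $\pi\circ X\ge\pi_0$ for some rational $\pi_0>0$. Call a site *available* if $U_{\mathbf i}\le\pi_0$. Availability is independent of $X$, and the available sites in $D$ respond. There are countably many pairs $(D,\pi_0)$, so we may fix one when proving an almost sure statement.

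We use two standard Hölder estimates in finite dimension [22, Appendix A]. Let $f_h$ be the convolution of $f$, at scale $h\le1$, with a smooth kernel supported in the unit ball that has integral one and enough vanishing moments. For $\gamma'\ge\gamma$,

$$\sup|f_h-f|\le K\|f\|_\gamma h^\gamma,\qquad \|f_h\|_{\gamma'}\le K\|f\|_\gamma h^{\gamma-\gamma'}. \tag{5}$$

If $f$ is given on $J$, these bounds hold on $I$. Next, for $\gamma\ge1$,

$$\|f\circ\psi\|_\gamma\le K\big(\|f\|_\gamma\|\psi\|_1^\gamma+\|f\|_1\|\psi\|_\gamma+\sup|f|\big). \tag{6}$$

**Lemma 9.** *Almost surely, on $J$:*

*(a) for every $\gamma<H$, we have $\|X\|_\gamma<\infty$ and $\|Z_j\|_\gamma\le Kj$ for all $j$;*

*(b) for every $\gamma>H_1$ and all large $d$, $|Z^{(d)}(v)-Z^{(d)}(v')|\ge|v-v'|^\gamma/K$.*

*Proof.* For $\gamma<\gamma'<H$ and any $\nu\ge2$, (H1) bounds

$$\mathbb E\int|Z_j|^\nu+\mathbb E\iint|\Delta_y^pZ_j(v)|^\nu|y|^{-N-\gamma'\nu}\,dv\,dy$$

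uniformly in $j$. For $\nu$ large, the embedding of the Besov space $B^{\gamma'}_{\nu,\nu}$ into the Hölder space of order $\gamma$ [23] gives $\sup_j\mathbb E\|Z_j\|_\gamma^2<\infty$. Hence $\sum_j(\lambda_j^2+j^{-2})\|Z_j\|_\gamma^2<\infty$ almost surely, which proves (a).

For (b), we may assume $\gamma<2H_1$. A grid of mesh $2^{-5i}$ has $O(2^{10Ni})$ pairs of points. For a pair at distance at least $2^{-i}$, (H2)(ii) bounds the density of the increment of $Z^{(d)}$. Its length is thus at most $2^{1-i\gamma}$ with probability $O(2^{-id(\gamma-H_1)})$. If $d(\gamma-H_1)>10N$, the Borel–Cantelli lemma excludes this for all such pairs and all large $i$.

By (a), rounding to the grid changes an increment by $O(2^{-5iH_1/2})=o(2^{-i\gamma})$. So, for $i\ge i_0$, the inequality $|v-v'|\ge2^{1-i}$ forces an increment of length at least $2^{-i\gamma}$. Taking the smallest such $i$ proves (b). □

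**Lemma 10.** *Fix $v\in I$ and a coordinate direction $e$. For large $i$, let $W_i=2^{iH}\Delta^p_{2^{-i}e}X(v)$. Almost surely, every point of $\mathcal E$ is a cluster point of $(W_i)$.*

*Proof.* Let $\mathcal F_i$ be generated by the values of $X$ used up to step $i$. The point $v+2^{-i}e$ is new at step $i$. It has coefficient $\pm p$ in the difference, and is at distance at least $2^{-i}$ from the other points used so far. By (H2)(i), the conditional law of $W_i$ given $\mathcal F_{i-1}$ is that of an independent sum $W'+G$, where $G$ is centred Gaussian with covariance $c_0\sum\lambda_j^2e_j\otimes e_j$.

Choose $c_j\uparrow\infty$ with $\sum_{j\ge1} c_j\lambda_j^2<\infty$. Put $\|x\|_c^2=\sum_{j\ge1} c_j\langle x,e_j\rangle^2$ and $V_i=\mathbb E[\|W_i\|_c^2\mid\mathcal F_{i-1}]$. By (H1) and Fatou's lemma, $\liminf V_i<\infty$ almost surely.

On $\{V_i\le y\}$, the variable $W'$ lies in the compact set $\{\|x\|_c^2\le2y\}$ with probability at least $1/2$. For an open ball $B$, the function $x\mapsto\mathbb P(x+G\in B)$ is positive and lower semicontinuous, so it has a positive minimum on that set. Therefore $\sum_i\mathbb P(W_i\in B\mid\mathcal F_{i-1})=\infty$ almost surely. Lévy's conditional Borel–Cantelli lemma, applied to a countable base of balls, completes the proof. □

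*Proof (Lemma 4).* Every sequence in $\mathcal P$ has a subsequence converging pointwise to a member of $\mathcal P$. Indeed, apply a diagonal argument to $D^jm(x)[x_1,\dots,x_j]$ on a countable dense set. The limits satisfy the same norm bounds and Taylor inequalities, so they are the derivatives of the limit function. The same holds for $g$.

Consequently the set of all $(\mathbf u,\theta)=\big((\delta_{\mathbf i}u(s_{\mathbf i}))_{\mathbf i},\theta(m)\big)$ is compact, convex and symmetric. By the minimax theorem,

$$\min_w\{B_n(w)+|w|\}=\inf_w\ \max_{(\mathbf u,\theta),\,|y|\le1}\{\theta+\langle w,y-\mathbf u\rangle\}=\max_{|\mathbf u|\le1}\theta=\omega_n.$$

This proves (a), and the upper bound in (b) follows from $\mathcal R_n(\hat\theta_n)\le B_n(\hat w)+\sigma|\hat w|$. A maximizing pair and its negative have targets $\pm\omega_n$ and mean vectors at distance at most $2$. With Gaussian errors, every test between them has maximal error probability bounded below in terms of $\sigma$. This gives the lower bound.

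For (c), the functions $u$ are equicontinuous. If $|u(v)|\ge c$, then $|u|\ge c/2$ within some distance $r(c)$ of $v$. By compactness of $\overline O$, there are finitely many dyadic cubes in $O$ such that each ball of radius $r(c)$ centred in $O$ contains one. The number of respondents in each cube tends to infinity almost surely. Hence, for large $n$, $\sup_O|u|>c$ implies $|u|_n>1$. □

*Proof (Lemma 5).* Let $H\le1$. Since $1/\gamma>H$, Lemma 9(b) shows that the inverse $\Pi$ of $Z^{(d)}$ is defined on the compact set $Z^{(d)}(I)$ and satisfies $|\Pi(z)-\Pi(z')|\le K|z-z'|^\gamma$. Whitney's extension theorem [24, Chapter VI], applied with all derivatives prescribed to be zero, extends any such function to $\mathbb R^d$ with $\|\Pi\|_\gamma<\infty$.

Let $H>1$, and assume without loss that $\gamma>1$. Apply Lemma 9(b) with an exponent in $(1,\min(H,2))$. Then $Z^{(d)}$ is injective. It is also an immersion on $I$, since by Lemma 9(a) a vanishing directional derivative would contradict that lower bound. For each $v\in I$ there is thus a linear map $\Lambda:\mathbb R^d\to\mathbb R^N$ such that $\Lambda Z^{(d)}$ is a diffeomorphism of Hölder order $\gamma$ near $v$. By injectivity and compactness, $(\Lambda Z^{(d)})^{-1}\circ\Lambda$ is a left inverse of $Z^{(d)}$ on a small ball around $Z^{(d)}(v)$. A finite smooth partition of unity glues these local inverses. □

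*Proof (Lemma 6).* Let $v$ be a rational interior point of $D$. We claim that

$$y\longmapsto m(X(v+ye))-\langle\nabla m(X(v)),X(v+ye)\rangle$$

is a polynomial up to an error $O(y^H)$ as $y\downarrow0$. Write $\Delta X=X(v+ye)-X(v)$.

If $H\le1$, the function is a constant plus $O(\|\Delta X\|^{\min(\kappa,2)})$. This error is $O(y^H)$ by Lemma 9(a), because $\kappa>1$. If $H>1$, then $\Delta X=O(y)$, and the Taylor remainder of $m$ is $O(y^\kappa)=O(y^H)$. Moreover, $\Delta X$ is a polynomial vanishing at $0$, up to $O(y^\gamma)$ for any $\gamma\in(1,H)$. The Taylor terms of degree at least two are therefore polynomials up to $O(y^{1+\gamma})$. The claim follows.

Since $m\circ X=-g$ on $D$ and $\alpha\ge H$, the function $m(X(v+ye))$ is also a polynomial up to $O(y^H)$. Taking $p$th differences shows that $\langle\nabla m(X(v)),W_i\rangle$ is bounded. Lemma 10 forces $\nabla m(X(v))=0$. By continuity this holds throughout $D$.

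If $H\ge1$, it follows that

$$|m(X(v'))-m(X(v))|\le K\|X(v')-X(v)\|^{\min(\kappa,2)}=o(|v'-v|),$$

so $m\circ X$ is constant on $D$.

Let $H<1$. The argument for the gradient then used only that $m$ has smoothness greater than one. Apply it successively to $D^jm(\cdot)[x_1,\dots,x_j]$ for $1\le j<\lceil\kappa\rceil-1$, with zero trend. All derivatives of $m$ of orders $1,\dots,\lceil\kappa\rceil-1$ vanish on $X(D)$. As $\kappa\ge1/H$, the function $f=m\circ X$ satisfies

$$|f(v)-f(v')|\le K\|X(v)-X(v')\|^{1/H}\quad\text{on }D. \tag{7}$$

Consider a segment crossing $D$ parallel to an axis, with its other coordinates rational. Let $(v_{i,j})_j$ be its partition of mesh $2^{-i}$. By (H1), the variables

$$2^i\sum_j\|X(v_{i,j+1})-X(v_{i,j})\|^{2/H}$$

have bounded expectations, so almost surely they are bounded along a subsequence. By (7), the piecewise linear interpolants of $f$ then have derivatives bounded in $L^2$ along that subsequence. Hence $f$ is absolutely continuous on the segment.

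By Lemma 10 and Fubini's theorem, $\liminf\|W_i\|=0$ at almost every point of the segment. With (7), this gives $f'=0$ almost everywhere. So $f$ is constant on each of these countably many segments, and by continuity on $D$. None of the exceptional events depends on $(m,g)$. □

We now prepare the rate bounds. Fix a small $\xi>0$. Write $x\preceq y$ if $x\le n^{C\xi}y$ for all large $n$. The threshold for $n$ may depend on $\xi$ and on the realization, but not on the functions or subcubes being compared. Put

$$b=\frac{\beta-1}{\mu}=\frac{a(\beta-H_1)}{a-H}\ge\beta,\qquad \ell_0=\widehat{\mathbf n}^{-\mu/(N\mu+2(A-1))}.$$

Then $\ell_0\ge1/n$ and $\ell_0^{A-1}=(n\ell_0)^{-N\mu/2}$.

Let $q=\lceil\kappa\rceil-1$, $k=\lceil n^\xi\rceil$ and $Z=Z^{(k)}$. Choose integer powers of two $L\in[k^{3q+2},2k^{3q+2})$ and $\eta\in[n^{\xi-1},2n^{\xi-1})$, so that $L\eta\preceq1/n$. Each half-open dyadic cell of side $\eta$ contains at least $(n^\xi-1)^N$ sites. By the Borel–Cantelli lemma, for large $n$ every cell contains an available site. Select the first one in each cell.

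Let $Q$ be a dyadic cube of side $\rho\ge2L\eta$. Write $[f]_Q$ for the quadratic mean of $f$ over the sites selected in its cells. Let $z_Q$ be the Taylor polynomial of $Z$ of degree $\lceil H-\xi\rceil-1$ at the centre of $Q$. By Lemma 9(a), for large $n$ the graph of $Z$ over $Q$ lies in the tube

$$\mathcal T_Q=\{(v,z):v\in Q,\ |z-z_Q(v)|\le\bar\rho\},\qquad\bar\rho=n^{3\xi}\rho^H.$$

The next lemma says that a polynomial in the regressor cannot imitate a polynomial in the location unless its gradient is small.

**Lemma 11.** *Let $\mathcal V$ be the space of functions $\Psi(v,z)=P(z)+T(v)$, where $P$ and $T$ are polynomials of degree at most $q$. Almost surely, uniformly in $Q$ as above and in $\Psi\in\mathcal V$,*

$$\sup_{\mathcal T_Q}\big(|\Psi|+\rho^H|\nabla P|\big)\preceq[\Psi(\cdot,Z(\cdot))]_Q.$$

*Proof.* Condition on the selected sites. Divide those of $Q$ into groups according to their cell index modulo $\rho/(L\eta)$. A group has $M=L^N$ points $v_1,\dots,v_M$, one in each subcube of side $\rho/L$, at mutual distances at least $\rho/(2L)$.

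Conditioning on all points but one, (H2)(i) gives

$$\operatorname{Var}\sum_i\langle y_i,Z(v_i)\rangle\ge c_0\Big(\frac\rho{2L}\Big)^{2H}\max_i|y_i|^2\ge\varsigma^2\sum_i|y_i|^2,\qquad\varsigma^2=\frac{c_0}M\Big(\frac\rho{2L}\Big)^{2H}.$$

Thus $(Z(v_i))_i$ has the law of $(Z_i'+\varsigma G_i)_i$, where the $G_i$ are independent standard Gaussian vectors, independent of $Z'$. Given $Z'$, the points $(v_i,Z_i'+\varsigma G_i)$ are independent.

Put $\epsilon=(k+1)^{-q}/2$ and $h_0=\epsilon\varsigma/(2q^2)$, so that $\bar\rho\preceq h_0$. Consider the sets

$$\{(v,z):|\Psi|<h_0|\partial_{z_j}\Psi|\},\qquad\Psi\in\mathcal V,\ j\le k.$$

Fix all variables except $z_j$. The formula for the logarithmic derivative of a polynomial shows that membership forces $z_j$ to be within $qh_0$ of one of at most $q$ complex roots. Each point therefore belongs to a given set with conditional probability at most $q^2h_0/\varsigma=\epsilon/2$.

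Each set is a Boolean combination of four sets $\{\Psi'>0\}$ with $\Psi'\in\mathcal V$. The class thus has Vapnik–Chervonenkis dimension at most $Ck^q$. By symmetrization, the entropy bound and the bounded differences inequality [25], none of which needs identical distributions, all empirical frequencies are within $C(k^q/M)^{1/2}+\epsilon/4$ of their means, except with probability $e^{-M\epsilon^2/8}$.

Since $M\ge k^{3q+2}$, for large $n$ every set contains at most $\epsilon M$ points, except with probability $e^{-k}$. There are $O(\widehat{\mathbf n}\log n)$ groups in all. Almost surely, the conclusion therefore holds for all groups and all large $n$.

Apply it to $\Psi$ and its $z$-derivatives of order less than $q$, for every $j$. This involves at most $(k+1)^q$ sets. At half or more of the points of each group, we obtain

$$h_0^{|\nu|}\,|\partial_z^\nu\Psi(v_i,Z(v_i))|\le|\Psi(v_i,Z(v_i))|\quad\text{for every multi-index }\nu.$$

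Let $E=[\Psi(\cdot,Z(\cdot))]_Q$, and choose a group on which $|\Psi(v_i,Z(v_i))|\le\sqrt M E$. For $|y|\le2\bar\rho$, set $\phi(v)=\Psi(v,z_Q(v)+y)$. This polynomial has degree at most $C$. By Taylor's formula in $z$, it is bounded by some $E'\preceq E$ at half of the points of the group.

By Markov's inequality for polynomials, $|\phi|\le E'+CL^{-1}\sup_Q|\phi|$ on half the volume of $Q$. The Remez inequality [26] bounds $\sup_Q|\phi|$ by $C$ times the supremum on any such set. Since $L\to\infty$, we get $\sup_Q|\phi|\preceq E$. This bounds $\Psi$ on the tube of radius $2\bar\rho$. Markov's inequality along lines in $y$ then bounds $\nabla P$ on $\mathcal T_Q$. □

*Proof (Lemma 7).* Let $(m,g)\in\mathcal P$ with $|u|_n\le1$. It suffices to show that $\operatorname{osc}_D(m\circ X)\preceq\widehat{\mathbf n}^{-\tau}$ for each fixed dyadic cube $D\subset O$.

*Step 1: truncation and local bounds.* Put $F(z)=m(\sum_{j\le k}\lambda_jz_je_j)$, $f=F\circ Z$ and $\tilde u=f+g$. Then $\|F\|_\kappa\le K$. By (H6) and Lemma 9(a), $\sup|f-m\circ X|$ decreases faster than every power of $n$. The selected sites of $D$ respond, so

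$$[\tilde u]_Q\preceq(n\rho)^{-N/2}$$

for every dyadic $Q\subset D$ of side $\rho\ge2L\eta$.

The $z$-projection of $\mathcal T_Q$ has diameter $\preceq\rho^{H_1}$. Apply Lemma 11 to the Taylor polynomials of $F$ and $g$, of degrees $q$ and $\lceil a\rceil-1$. The remainders are $\preceq\rho^a$ for the functions and $\preceq\rho^{\beta-H_1}\le\rho^{a-H}$ for $\nabla F$. Applying the lemma also to the Taylor polynomial of $\partial_jF$, we obtain

$$\sup_Q\big(|\tilde u|+\rho^H|\nabla F\circ Z|\big)\preceq[\tilde u]_Q+\rho^a,\qquad \sup_{\mathcal T_Q}|\partial_jF|\preceq[\partial_jF\circ Z]_Q+\rho^{\beta-H_1}. \tag{8}$$

*Step 2: two scales.* Let $R\subset D$ be dyadic with side $r\ge r_0:=(2L\eta)^{a/b}$. Divide it into cubes $Q$ whose side $\rho$ is the smallest power of two that is at least $r^{b/a}$. Then $2L\eta\le\rho\le r$, $\rho^a\asymp r^b$ and $\rho^{a-H}\asymp r^{\beta-H_1}$. The quadratic mean over $Q$ of the first bound in (8) gives

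$$[\partial_jF\circ Z]_R\preceq r^{\beta-H_1}\big(1+r^{-b}[\tilde u]_R\big).$$

By the second bound, applied to $R$, the same quantity bounds $|\nabla F|$ on $\mathcal T_R$. If $H\le1$, the tube is the product of $R$ and a ball, and we integrate along segments in the ball. If $H>1$, we apply the chain rule to $F\circ Z$. In both cases,

$$\operatorname{osc}_Rf\preceq r^\beta\big(1+r^{-b}[\tilde u]_R\big). \tag{9}$$

*Step 3: mean oscillation.* For a dyadic cube $V\subset D$ of side $\ell$, let $\Omega(V)$ be the average of $|f(v)-f(v')|$ over $V\times V$. Divide $V$ into cubes $R$ of side $r\ge r_0$. Changing one coordinate at a time bounds $\Omega(V)$ by $N\ell/r$ times the average of $\operatorname{osc}_Rf$. By (9) and the Cauchy–Schwarz inequality,

$$\Omega(V)\preceq\ell r^{\beta-1}\big(1+r^{-b}(n\ell)^{-N/2}\big).$$

Let $\ell_*$ be the smallest power of two that is at least $\max(r_0,\ell_0)$. For $\ell\ge\ell_*$, let $r$ be the smallest power of two that is at least $\max\{r_0,(n\ell)^{-N/(2b)}\}$. We have $r\le\ell$, because $(n\ell)^{-N\mu/2}\le\ell^{A-1}\le\ell^{\beta-1}$. Thus

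$$\Omega(V)\preceq n^{-a\mu}+\ell\,(n\ell)^{-N\mu/2}.$$

The last term is monotone in $\ell$. It equals $\widehat{\mathbf n}^{-\mu/2}$ at $\ell=1$ and $\ell_0^A$ at $\ell=\ell_0$. Hence $\Omega(V)\preceq\widehat{\mathbf n}^{-\tau}$ for all $\ell\ge\ell_*$.

*Step 4: the smallest cubes.* Let $V$ have side $\ell_*$. Since $r_0^A\le r_0^{\beta-1}$, we have $\ell_*^A\preceq\widehat{\mathbf n}^{-\tau}$. If $\alpha\le\beta$, then $\ell_*^{-b}(n\ell_*)^{-N/2}\le1$, and (9) gives $\operatorname{osc}_Vf\preceq\ell_*^\beta\preceq\widehat{\mathbf n}^{-\tau}$.

If $\alpha>\beta$, the first bound in (8), with $\rho\asymp\widehat{\mathbf n}^{-1/(2\beta+N)}$, gives

$$\sup_D|\tilde u|\preceq\widehat{\mathbf n}^{-\beta/(2\beta+N)}. \tag{10}$$

So $g=\tilde u-f$ has mean oscillation $\preceq\widehat{\mathbf n}^{-\tau}$ on $V$. It is also within $C\ell_*^\alpha$ of a polynomial of bounded degree, and for such polynomials oscillation and mean oscillation are equivalent. Hence $\operatorname{osc}_Vg\preceq\widehat{\mathbf n}^{-\tau}$. By (10), the same holds for $f$.

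Finally, each point of $D$ lies in a nested chain of $O(\log n)$ dyadic cubes, running from $D$ down to side $\ell_*$. The means of $f$ over a cube $V$ and over one of its children differ by at most $2^N\Omega(V)$. Summing gives $\operatorname{osc}_Df\preceq\widehat{\mathbf n}^{-\tau}$. As $\xi$ is arbitrarily small, the lemma follows. □

*Proof (Lemma 8).* Fix $d$ so that Lemma 9(b) holds with exponent $H_1+\xi$ and Lemma 5 holds with exponent $H^*-\xi$. In this proof $Z=Z^{(d)}$. Since $Z(v)$ is a bounded linear function of $X(v)$, we may construct $m$ on $\mathbb R^d$.

Let $\chi_{z,h}$ be a fixed smooth radial bump, rescaled to equal $1$ within distance $h$ of $z$ and $0$ beyond distance $2h$. Its norm of order $\gamma$ is at most $Kh^{-\gamma}$. By Lemma 9(b), for $1/n\le\ell\le1$,

$$|Z(v)-Z(s)|\preceq\ell^{H_1}\quad\Longrightarrow\quad|v-s|\preceq\ell. \tag{11}$$

It suffices to construct pairs with $\|m\|_\kappa,\|g\|_\alpha,|u|_n\preceq1$, since we may then divide them by $n^{C\xi}$.

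*The fourth exponent.* Take $\ell=\widehat{\mathbf n}^{-1/(2\beta+N)}$, $m=\ell^\beta\chi_{Z(s),\ell^{H_1}}$ and $g=0$. By (11), $|u|_n^2\preceq(n\ell)^N\ell^{2\beta}=1$, while $\theta(m)=\ell^\beta$ for large $n$.

*The other exponents.* We use two choices of scales $r\le\ell$:

- (G) $\ell$ is a small constant, and $r^b=\max(n^{-N/2},n^{-a})$;
- (L) $\ell=\ell_0$ and $r^{\beta-1}=\ell_0^{A-1}$, so that $r^b=(n\ell)^{-N/2}$.

We seek a pair with

$$\|m\|_\kappa,\ \|g\|_\alpha\preceq1,\qquad\sup_I|u|\preceq r^b,\qquad\theta(m)\succeq\ell r^{\beta-1}, \tag{12}$$

and with $u$ supported within distance $\preceq\ell$ of $s$.

In case (L), such a pair has $|u|_n\preceq1$ and $\theta(m)\succeq\ell_0^A$, which gives the third exponent. In case (G) with $a\ge N/2$, it has $|u|_n\preceq1$ and gives the exponent $\mu/2$.

In case (G) with $a<N/2$, we cancel the values $u(s_{\mathbf i})$, which are of size $\preceq n^{-a}$, by bumps with disjoint supports. If $a=\alpha$, subtract $\sum u(s_{\mathbf i})\chi_{s_{\mathbf i},1/(5n)}$ from $g$. Otherwise, subtract $\sum u(s_{\mathbf i})\chi_{Z(s_{\mathbf i}),h}$ from $m$, where

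$$h=\tfrac15\min_{\mathbf i\ne\mathbf j}|Z(s_{\mathbf i})-Z(s_{\mathbf j})|\succeq n^{-H_1}.$$

The correction has norm $\preceq1$ and makes $|u|_n=0$. It changes $\theta$ by $\preceq n^{-a}$, which for small $\xi$ is negligible beside $r^{\beta-1}=n^{-a\mu}$. Thus (G) gives the smaller of the first two exponents.

It remains to construct (12). Put $\rho=r^{b/a}\le r$, so that $r^{\beta-H_1}=\rho^{a-H}$.

*Construction for $H\ge1$.* Here $\beta=\kappa$ and $H^*=H$. By (5), $Z_\rho$ and $\Pi_\rho$ are within $K\rho^{H-\xi}$ of $Z$ and $\Pi$. Their norms of order $1$ are $\preceq1$, and their norms of order $a$ are $\preceq\rho^{H-a}$. Take

$$m=\ell r^{\kappa-1}\chi_{Z(s),\ell},\quad g=-m\circ Z_\rho\qquad\text{if }\alpha\le\kappa,$$

$$g=-\ell r^{\kappa-1}\chi_{s,\ell},\quad m=-g\circ\Pi_\rho\qquad\text{if }\alpha>\kappa.$$

In each line, the first function has norm of order $A$ at most $Kr^{\kappa-1}\ell^{1-A}\le K$, and norm of order $1$ at most $Kr^{\kappa-1}$. By (6), the second has norm of order $a$ that is $\preceq1+r^{\kappa-1}\rho^{H-a}=2$. Also $|u|\preceq r^{\kappa-1}\rho^H=r^b$. The support condition follows from $\rho^H\le\ell$ and (11).

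Finally, $\theta(m)=\ell r^{\kappa-1}$ for large $n$. In the second line this uses $\rho^{H-\xi}=o(\ell)$. That is clear in case (G), and in case (L) it follows for small $\xi$ from $r=\ell^{(\alpha-1)/(\kappa-1)}$.

*Construction for $H<1$.* In case (G), put $h=r^H$ and

$$m=r^{\beta-1}\langle\Pi_h,s-t\rangle,\qquad g_0(v)=-r^{\beta-1}\langle v,s-t\rangle,\qquad\phi=r^{\beta-1}\langle(\Pi_h-\Pi)\circ Z,s-t\rangle.$$

Then $m\circ Z+g_0=\phi$ on $I$. By (5), applied to $\Pi$ and its derivative,

$$\|\Pi_h\|_\kappa\preceq r^{1-\beta},\qquad\sup|\Pi_h-\Pi|\preceq r,\qquad\sup|D\Pi_h-D\Pi|\preceq r^{1-H}.$$

Hence $\theta(m)\sim r^{\beta-1}|s-t|^2$, and

$$\|m\|_\kappa\preceq1,\qquad\sup|\phi|\preceq r^\beta,\qquad\|\phi\|_{H-\xi}\preceq r^{\beta-H}. \tag{13}$$

If $\alpha\ge\beta$, then $b=\beta$, and $g=g_0$ gives (12). If $\alpha<\beta$, take $g=g_0-\phi_\rho$. By (5), $\|\phi_\rho\|_\alpha\preceq r^{\beta-H}\rho^{H-\alpha}=1$ and $|u|=|\phi-\phi_\rho|\preceq r^{\beta-H}\rho^H=r^b$.

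In case (L) with $\alpha<\beta$, we have $r=\ell$. The functions $m=r^\beta\chi_{Z(s),r^H}$ and $\phi=m\circ Z$ satisfy (13), so $g=-\phi_\rho$ gives (12). The support condition follows from (11).

For $\alpha\ge\beta$, case (L) is not needed. Indeed, $\mu=(\beta-1)/\beta$, and the third term of (4) is monotone in $A$. It equals the fourth term at $A=\beta$ and tends to the first as $A\to\infty$. □

*Proof (Theorem 1).* (i) Suppose that $\omega_n\ge c>0$ along a subsequence. Extract a pointwise limit $(m,g)\in\mathcal P$ of maximizing pairs. Then $\theta(m)\ge c$, and $u=0$ on $O$ by Lemma 4(c). Lemma 6, applied along a chain of cubes from $s$ to $t$, gives $\theta(m)=0$. This contradiction shows that $\omega_n\to0$, and Lemma 4(b) concludes.

(ii) If $\kappa<H^*$, apply Lemma 5 with $\gamma=\kappa$, and take $m=\langle\Pi,s-t\rangle$ and $g(v)=-\langle v,s-t\rangle$. If $\alpha<H$, choose $d$ with $Z^{(d)}$ injective. Take a smooth bump $m$ separating $Z^{(d)}(s)$ from $Z^{(d)}(t)$, and $g=-m\circ Z^{(d)}$. Lemma 9(a) gives $\|g\|_\alpha<\infty$.

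(iii) The compact set $\overline O$ splits into disjoint compact sets $O_1\ni s$ and $O_2\ni t$. Their images under an injective $Z^{(d)}$ are also disjoint and compact. Take a smooth compactly supported $m$ equal to $1$ on the first image and $0$ on the second, and a smooth $g$ equal to $-1$ on $O_1$ and $0$ on $O_2$.

In (ii) and (iii), a positive multiple of the pair lies in $\mathcal P$. It gives the observed data the same conditional law as $(0,0)$, so $\mathcal R_n^*\ge|\theta(m)|/2$ for all $n$. □

*Proof (Theorem 2).* Combine Lemmas 4(b), 7 and 8. □

*Proof (Theorem 3).* The number $B_n(0)$ is positive and does not depend on $n$, while $\omega_n\to0$. Hence $\hat w\ne0$ for large $n$. Let $\mathbf u^*$ be the mean vector of a pair attaining $\omega_n$. By Lemma 4(a),

$$\omega_n\le B_n(\hat w)+\langle\hat w,\mathbf u^*\rangle\le B_n(\hat w)+|\hat w|=\omega_n,$$

so $\hat w/|\hat w|=\mathbf u^*$. All respondents lie in $O$, and Lemma 4(c) gives $\max|\hat w_{\mathbf i}|/|\hat w|\to0$. By Lindeberg's theorem,

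$$\frac{1}{\sigma|\hat w|}\sum_{\mathbf i}\hat w_{\mathbf i}\delta_{\mathbf i}\varepsilon_{\mathbf i}\xrightarrow{D}\mathcal N(0,1).$$

This variable does not involve $(m,g)$.

The pairs defining $\hat\sigma$ are disjoint, and their number tends to infinity almost surely. The law of large numbers and the equicontinuity of $u$ give $\hat\sigma\to\sigma$ in conditional probability, uniformly over $\mathcal P$. Slutsky's theorem yields the normal limit. The coverage follows because the bias is at most $B_n(\hat w)$. The length is at most $2\max(1,z_\zeta\hat\sigma)\,\omega_n$, and Lemma 7 applies. □

## 7. Conclusion

For a locally nondeterministic Gaussian functional regressor in a bounded region, the possibility of removing a trend is decided by the inequalities (1) and by the connectivity of the response region. Under the conditions of Theorem 2, the rate is polynomial although the regressor is infinite-dimensional.

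The results have limits. They concern curves that occur in the region. The lower bounds are conditional on the realized regressor, and we do not claim them for a risk averaged over its law with $m$ fixed in advance. Rates are determined up to a factor $\widehat{\mathbf n}^{o(1)}$, and only under (H6). We have not treated $\kappa=H=1$, nor components of $O$ that are connected only through $\overline O$. The choice of $\mathcal P$ from the data and the efficient computation of (3) also remain open.

## References

[1] F. Alshahrani, I. M. Almanjahie, T. Benchikh, O. Fetitah, and M. K. Attouch, "Asymptotic normality of nonparametric kernel regression estimation for missing at random functional spatial data," *Journal of Mathematics*, Article ID 8874880, 2023.

[2] J. Ramsay and B. Silverman, *Functional Data Analysis*, 2nd edition, Springer, 2005.

[3] F. Ferraty and P. Vieu, *Nonparametric Functional Data Analysis*, Springer, 2006.

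[4] S. Dabo-Niang, M. Rachdi, and A.-F. Yao, "Kernel regression estimation for spatial functional random variables," *Far East Journal of Theoretical Statistics*, vol. 37, pp. 77–113, 2011.

[5] F. Ferraty, M. Sued, and P. Vieu, "Mean estimation with data missing at random for functional covariables," *Statistics*, vol. 47, pp. 688–706, 2013.

[6] N. Ling, L. Liang, and P. Vieu, "Nonparametric regression estimation for functional stationary ergodic data with missing at random," *Journal of Statistical Planning and Inference*, vol. 162, pp. 75–87, 2015.

[7] M. Hallin, Z. Lu, and K. Yu, "Local linear spatial quantile regression," *Bernoulli*, vol. 15, pp. 659–686, 2009.

[8] Z. Lu, Q. Tang, and L. Cheng, "Estimating spatial quantile regression with functional coefficients: a robust semiparametric framework," arXiv:1402.0958, 2014.

[9] C. J. Paciorek, "The importance of scale for spatial-confounding bias and precision of spatial regression estimators," *Statistical Science*, vol. 25, pp. 107–125, 2010.

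[10] B. Gilbert, A. Datta, J. A. Casey, and E. L. Ogburn, "A causal inference framework for spatial confounding," arXiv:2112.14946, 2021.

[11] D. Bolin and J. Wallin, "Spatial confounding under infill asymptotics," arXiv:2403.18961, 2024.

[12] A. Datta and M. L. Stein, "Infill consistent estimability of the regression slope between Gaussian random fields under spatial confounding," arXiv:2506.09267, 2025.

[13] X. Huang, "The spatial confounding endgame: resolution, roughness, and the limits of effect estimation," arXiv:2611.38577, 2026.

[14] H. Whitney, "A function not constant on a connected set of critical points," *Duke Mathematical Journal*, vol. 1, pp. 514–517, 1935.

[15] A. Norton, "Functions not constant on fractal quasi-arcs of critical points," *Proceedings of the American Mathematical Society*, vol. 106, pp. 397–405, 1989.

[16] P. Friz and A. Shekhar, "Doob–Meyer for rough paths," *Bulletin of the Institute of Mathematics, Academia Sinica*, vol. 8, pp. 73–84, 2013.

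[17] M. Hairer and N. S. Pillai, "Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths," *Annals of Probability*, vol. 41, pp. 2544–2598, 2013.

[18] D. M. Kane, "The correct exponent for the Gotsman–Linial conjecture," *Computational Complexity*, vol. 23, pp. 151–175, 2014.

[19] D. L. Donoho, "Statistical estimation and optimal recovery," *Annals of Statistics*, vol. 22, pp. 238–270, 1994.

[20] T. B. Armstrong and M. Kolesár, "Optimal inference in a class of regression models," *Econometrica*, vol. 86, pp. 655–683, 2018.

[21] L. D. Pitt, "Local times for Gaussian vector fields," *Indiana University Mathematics Journal*, vol. 27, pp. 309–330, 1978.

[22] L. Hörmander, "The boundary problems of physical geodesy," *Archive for Rational Mechanics and Analysis*, vol. 62, pp. 1–52, 1976.

[23] H. Triebel, *Theory of Function Spaces III*, Birkhäuser, 2006.

[24] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.

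[25] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[26] Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Mathematics of the USSR-Izvestiya*, vol. 7, pp. 345–356, 1973.
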